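# AN EXACT CRITERION FOR THE ASYMPTOTIC HYPERSTABILITY OF SWITCHED LINEAR SYSTEMS UNDER RESIDENCE TIME CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**. Let finitely many linear parameterizations switch along a strongly connected graph, with minimum and maximum residence times. Under a nondegeneracy condition on the inputs, the following are equivalent: 1) every motion satisfying Popov's inequality tends to zero, 2) the system is exponentially stable and strictly passive, uniformly in the switching law, and 3) some finite system of strict linear matrix inequalities of a prescribed form is feasible. When one parameterization is controllable, a parallel criterion for square integrability of the state covers singular feedthrough. For laws which keep returning to long residences in controllable parameterizations, the allowable residence times of the others are determined exactly.

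## 1. Introduction

Hyperstability theory asks for stability against every feedback device which can deliver only a finite amount of energy. For time-invariant plants the answer is positive realness, [2-3]. Exact criteria are also known for a plant with given periodic or uniformly continuous coefficients, [4-5], and for input-output maps, [6]. In these converse results, stability is understood as an $L^2$ estimate.

For unforced switched systems with residence time constraints there are uniformity and converse Lyapunov theorems, [7-9]. For forced systems, the closest results concern the $L^2$ gain. Hespanha, [10], treated slow switching among stable parameterizations through the separation of Riccati solutions. Hirata and Hespanha, [11], characterized the gain by a finitely parameterized common storage function. Exact matrix inequalities are available in discrete time, [12-13], and dwell-time conditions for dissipativity are given in [14].

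De la Sen, Ibeas and Alonso-Quesada, [1, Theorem 3], proposed sufficient conditions for switched asymptotic hyperstability with one input. These combine strict positive realness with either a common Lyapunov function or minimum and maximum residence times, the maximum depending on the input. Example 1 below shows that these conditions need correction.

Theorem 3 of this paper replaces them by necessary and sufficient conditions, for any number of inputs and for switching along a strongly connected graph. Individual parameterizations may be unstable or not positive real. Two steps go beyond the work quoted above. First, for positive definite feedthrough, mere convergence of each motion forces a uniform passivity margin, although no gain, rate or uniformity is assumed (Theorem 1). Second, strict dissipativity always has a finite matrix certificate, even with singular feedthrough and arbitrarily short residences (Theorem 2).

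Several tools are borrowed: the chaining of time-shifted signals, [15], the IMS localization formula, [16], and Goh's reduction of singular control problems, [17]. The certificate combines maxima of quadratic forms, [18], with matrices piecewise affine in time, [19]. Theorem 3(iii) extends the separation idea of [10].

## 2. The closed-loop system and its switching laws

Consider

$$\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad y=C_{\sigma(t)}x+D_{\sigma(t)}u, \tag{1}$$

where $x\in\mathbf R^n$, $u,y\in\mathbf R^m$ and $\sigma(t)\in\{1,\dots,p\}$. Write $R_i=D_i+D_i^T$, and let $\Phi_\sigma(t,s)$ be the transition matrix. The letter $K$ denotes constants independent of the law and the motion. The setting is as follows.

1) The indices are the vertices of a strongly connected directed graph with at least one edge. Loops are allowed. Each vertex has bounds $0\le a_i\le b_i<\infty$ with $b_i>0$. A *law* follows an infinite walk, resides at each visit to $i$ for a positive time in $[a_i,b_i]$, and has infinite total duration. A *word from $i$ to $j$* is a finite sequence of such residences, starting at $i$, together with a final edge into $j$.

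2) A loop at $i$ with bounds $[\tau,2\tau]$ permits every residence time in $[\tau,\infty]$. Thus minimum residence times and finitely many switches are covered. The complete graph with loops and bounds $[0,1]$ gives arbitrary switching. Several vertices may carry the same matrices, which allows one to count switches between marked instants, as in [1].

3) A *motion* is a solution of (1) for some law, initial state and piecewise continuous input. It is a *Popov motion* if, for some $\gamma\ge0$,

$$E(t):=\int_0^t u^Ty\,ds\le\gamma\qquad\text{for all }t\ge0. \tag{2}$$

This is Popov's inequality for $u=-\varphi(y,t)$, imposed along the solution as in [1, (3)-(4)]. The system is *asymptotically hyperstable* if $x(t)\to0$ for every Popov motion.

Nothing changes if one uses dynamic devices which satisfy (2) for all signals $y$. Indeed, $\dot\theta=g(t)^Ty$, $u=-g(t)\theta$ is such a device. It produces any given Popov motion, with $\theta=\sqrt{2(\gamma+1-E)}$ and $g=-u/\theta$.

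4) A *test* is a motion with $x(0)=0$ and compactly supported input. Its energy is $q=q_\sigma(u)=E(\infty)$, and its peak energy is $\mu=\sup_tE(t)$.

5) For symmetric $P$, put

$$M_i(P)=\begin{pmatrix}A_i^TP+PA_i&PB_i-C_i^T\\ B_i^TP-C_i&-R_i\end{pmatrix},$$

$$F_i(P)=A_i^TP+PA_i+(PB_i-C_i^T)R_i^{\dagger}(B_i^TP-C_i),$$

where $\dagger$ denotes the pseudoinverse. A *certificate* consists of a number $\eta>0$ and finite nonempty sets $\mathcal Q_i$ of positive semidefinite matrices with the following property. For each edge $(i,j)$ and each $Q\in\mathcal Q_j$, there is a continuous piecewise affine symmetric function $P$ on $[0,b_i]$, with finitely many nodes including $0,a_i,b_i$, such that

$$P(0)\succeq Q,\qquad P(r)\in\mathcal Q_i\ \text{ at every node }r\ge a_i, \tag{3}$$

$$M_i(P(r))\preceq \operatorname{diag}(P'(r)-\eta I,\,0)\ \text{ at both ends of every segment.} \tag{4}$$

Once the sizes of the sets, the nodes and the assignments in (3) are fixed, these are finitely many linear matrix inequalities.

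## 3. Switching constructions and bounds for the input-output energy

The first lemma is a version of Fenichel's uniformity lemma, compare [7].

**Lemma 1** (*uniform decay*). If every motion with $u=0$ tends to zero, then for some $K,\rho>0$ and all laws,

$$\|\Phi_\sigma(t,s)\|\le Ke^{-\rho(t-s)},\qquad t\ge s\ge0. \tag{5}$$

**Proof**: Let $\mathcal N_i$ be the subspace of those $\xi$ for which $\Phi_\sigma(t,0)\xi$ is bounded uniformly in $t$ and in the laws starting at $i$. The transition matrix of a word $w$ from $i$ to $j$ is invertible and satisfies $\Phi_w\mathcal N_i\subset\mathcal N_j$. By strong connectivity all these subspaces have the same dimension, so $\Phi_w\mathcal N_i=\mathcal N_j$. Starting outside $\mathcal N_i$, one could therefore keep appending words of duration at least 1, along each of which $|x|$ exceeds 1 somewhere. This is excluded, so $\|\Phi_\sigma(t,0)\|\le K$.

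Let $\omega_{i,t}(\xi)$ be the supremum of $|\Phi_\sigma(t',0)\xi|$ over $t'\ge t$ and laws starting at $i$. These seminorms are $K$-Lipschitz. They decrease to a seminorm $\omega_i$ as $t\to\infty$, uniformly on bounded sets. Every law begins with a word of duration in $[1,1+\max_l b_l]$, and the matrices of these words are bounded. Hence

$$\omega_i(\xi)\le\sup_w\omega_j(\Phi_w\xi),$$

where $w$ ranges over such words from $i$ to any $j$.

If $\omega_i(\xi)>0$, choose successive words which attain the supremum up to errors of total size $\omega_i(\xi)/2$. At the end of each word, $K|x|\ge\omega_i(\xi)/2$, a contradiction. Thus $\sup_\sigma\|\Phi_\sigma(t,0)\|\to0$. The part of a law following a switching instant is again a law, and these instants have bounded gaps. Iteration gives (5). □

**Lemma 2** (*chaining of tests*). Assume (5). Let $(\sigma_k,u_k,x_k)$ be tests with $\sup_k(\mu_k+\sum_{l<k}q_l)<\infty$. Then there is a Popov motion with

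$$\|u\|_\infty=\sup_k\|u_k\|_\infty,\qquad \limsup_{t\to\infty}|x(t)|\ge\limsup_{k\to\infty}\|x_k\|_\infty,$$

and with $x\notin L^2$ if $\sum_k\|x_k\|_2^2=\infty$.

**Proof**: Choose an initial word $w_k$ of $\sigma_k$ which contains the support of $u_k$, a maximum point of $|x_k|$, and at least half of $\int|x_k|^2$. Run the words $w_k$ in order, with their inputs. Join them by words of duration at least 1 with zero input.

The joining words can be arbitrarily long. By (5), the state at the start of $w_k$ can therefore be made arbitrarily small. Make it so small that on $w_k$ the state differs from the shifted $x_k$ by at most $2^{-k}$ in both $L^\infty$ and $L^2$, and the running energy differs from that of the test by at most $2^{-k}$. All assertions follow. □

**Lemma 3** (*localization of the energy*). Assume (5). There is a constant $\kappa$, depending only on the matrices and the constants in (5), with the following property. If $q_\sigma(u)\ge\alpha\|u\|_2^2$ for all test inputs supported in an interval of length $L$, then

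$$q_\sigma(u)\ge(\alpha-\kappa L^{-2})\|u\|_2^2$$

for all test inputs.

**Proof**: We have

$$q_\sigma(u)=\int u^TD_\sigma u\,dt+\iint_{s<t}u(t)^Tk(t,s)u(s)\,ds\,dt, \tag{6}$$

where $k(t,s)=C_{\sigma(t)}\Phi_\sigma(t,s)B_{\sigma(s)}$ has norm at most $Ke^{-\rho(t-s)}$.

For real $\vartheta$, let $\chi_\vartheta(t)=\sqrt{2/L}\,\sin(\pi(t-\vartheta)/L)$ on $[\vartheta,\vartheta+L]$, and zero elsewhere. Then $\int\chi_\vartheta(t)^2d\vartheta=1$, and

$$0\le1-\int\chi_\vartheta(t)\chi_\vartheta(s)\,d\vartheta=\frac12\int(\chi_\vartheta(t)-\chi_\vartheta(s))^2d\vartheta\le\frac{\pi^2(t-s)^2}{2L^2}.$$

By (6) and Young's convolution inequality,

$$\Big|q_\sigma(u)-\int q_\sigma(\chi_\vartheta u)\,d\vartheta\Big|\le\frac{\pi^2K}{\rho^3L^2}\|u\|_2^2 .$$

By hypothesis the integral on the left is at least $\alpha\|u\|_2^2$. □

## 4. Characterization of asymptotic hyperstability

The first theorem needs convergence only for bounded inputs, as in the classical definition, [3].

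**Theorem 1**. Assume that some $B_i\ne0$ and that every Popov motion with bounded input has $x(t)\to0$. Then (5) holds, and every test has $q\ge0$. If all $R_i\succ0$, there is $c>0$ such that every test satisfies

$$q_\sigma(u)\ge c\|u\|_2^2. \tag{7}$$

**Proof**: Lemma 1 gives (5). There is a test with nonzero state. If some test had negative energy, we could scale it to offset the energy of the first and alternate the two. Lemma 2 would contradict the hypothesis. Thus $q\ge0$.

Now let all $R_i\succ0$. For a test, put

$$\lambda(s)=\int_s^\infty\Phi_\sigma(t,s)^TC_{\sigma(t)}^Tu(t)\,dt,\qquad \|u\|_*=\sup_{s\ge0}\|u\|_{L^2(s,s+1)}.$$

By (5), $\|x\|_\infty+\|\lambda\|_\infty\le K\|u\|_*$. We claim that, for some $c_0>0$ and all tests,

$$q_\sigma(u)\ge c_0\|u\|_*^2. \tag{8}$$

Otherwise there are tests with $\|u_k\|_*=1$ and $q_k\to0$.

We first make their inputs uniformly bounded. By (6), $q_\sigma$ extends to $L^2$ as $\frac12\langle u,\mathcal H_\sigma u\rangle$, where

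$$\mathcal H_\sigma u=R_\sigma u+C_\sigma x+B_\sigma^T\lambda .$$

These operators are self-adjoint, nonnegative and uniformly bounded. Hence $\|\mathcal H_{\sigma_k}u_k\|_2^2\le Kq_k\to0$. The piecewise continuous inputs

$$-R_{\sigma_k}^{-1}(C_{\sigma_k}x_k+B_{\sigma_k}^T\lambda_k)$$

are uniformly bounded and differ from $u_k$ by $o(1)$ in $L^2$. Cut them off at sufficiently late times and rename them $u_k$. Since $\sqrt{q_\sigma}$ is a seminorm bounded by $K\|\cdot\|_2$, the new tests satisfy

$$\|u_k\|_\infty\le K,\qquad\|u_k\|_*\to1,\qquad q_k\to0 .$$

Splitting a test input at time $s$ gives

$$q_\sigma(u)=E(s)+q_\sigma(u\mathbf 1_{[s,\infty)})+\lambda(s)^Tx(s).$$

The first two terms on the right are energies of tests, so they are nonnegative. Therefore

$$0\le E_k(s)\le q_k+K\|x_k\|_\infty ,$$

and the peak energies are bounded. On the other hand, since $R_i\succ0$, there is $d>0$ with

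$$E_k(s+1)-E_k(s)\ge d\|u_k\|^2_{L^2(s,s+1)}-K\|x_k\|_\infty .$$

Together these give $d\|u_k\|_*^2\le q_k+K\|x_k\|_\infty$, so $\liminf\|x_k\|_\infty>0$. Pass to a subsequence with $\sum q_k<\infty$. Lemma 2 yields a Popov motion with bounded input which does not tend to zero. This proves (8).

For an input supported in an interval of integer length $L$, (8) gives $q_\sigma(u)\ge(c_0/L)\|u\|_2^2$. By Lemma 3, (7) holds with $c=c_0/L-\kappa/L^2$. This is positive for large $L$. □

The next theorem makes no assumption on the matrices.

**Theorem 2**. A certificate exists if and only if there are $\varepsilon,K>0$ such that every motion satisfies

$$E(t)\ge\varepsilon\int_0^t|x|^2ds-K|x(0)|^2,\qquad t\ge0. \tag{9}$$

In that case, after a change of constants, $\varepsilon|x(t)|^2$ can be added to the right side. If all $R_i\succ0$, then $\varepsilon\int_0^t|u|^2ds$ can be added as well.

**Proof**: Write $z=(x^T,u^T)^T$. During a residence of length $T$ in $i$,

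$$\frac d{dt}\big(x^TP(T-t)x\big)=2u^Ty+z^TM_i(P)z-x^TP'x, \tag{10}$$

where $P$ and $P'$ are evaluated at $T-t$.

Suppose a certificate exists, and put $W_i(x)=\max_{Q\in\mathcal Q_i}x^TQx$. If the residence is followed by $j$, use the function $P$ belonging to a matrix $Q$ which attains $W_j(x(T))$. By (3), $P(T)$ is a convex combination of members of $\mathcal Q_i$. Inequality (4) holds along whole segments, so

$$W_j(x(T))+\eta\int_0^T|x|^2\le W_i(x(0))+2E(T).$$

Cut off the input at time $t$ and sum over all residences. The resulting state $\hat x$ satisfies $\eta\|\hat x\|_2^2\le K|x(0)|^2+2E(t)$. Since the $A_i$ are bounded, $|x(t)|^2\le K\int_t^\infty|\hat x|^2$. This proves (9) with the first addition. If all $R_i\succ0$, the finitely many matrices $M_i(P)-\operatorname{diag}(P',0)$ in (4) are negative definite. This gives the second addition.

Conversely, assume (9). A constant input $v$, applied from rest for a short time $h$, gives $2E=hv^TR_iv+O(h^2)$. Hence $R_i\succeq0$. Define

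$$V_i(\xi)=\sup\Big\{\varepsilon\int_0^t|x|^2-2E(t)\Big\},$$

where the supremum is over $t\ge0$ and motions starting at vertex $i$ and state $\xi$. Then $0\le V_i(\xi)\le2K|\xi|^2$. As a supremum of convex functions of $\xi$, $V_i$ is convex, and hence continuous. Along any word of duration $T$ from $i$ to $j$,

$$V_i(x(0))\ge V_j(x(T))+\varepsilon\int_0^T|x|^2-2E(T). \tag{11}$$

*Step 1: impulses.* Call two vertices *equivalent* if they coincide, or if they lie on a closed walk all of whose vertices have $a_l=0$. Fix $i$, an equivalent vertex $l$, and $v\in\ker R_l$. Add $v/h$ to the input for a time $h$ spent in $l$. If $l\ne i$, do this by interrupting the residence in $i$ with a run through the closed walk, using residence times $h$.

As $h\to0$, the state jumps from $x$ to $x+B_lv$, and $2E$ increases by the *cost*

$$2v^TC_lx+v^TC_lB_lv .$$

By continuity, (9) and (11) remain true when finitely many such impulses are applied during a residence in $i$, including at its ends.

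A sequence of impulses which returns the state to its starting point can be repeated any number of times. Its cost is therefore nonnegative by (9). Reversal changes the sign of the cost, so the cost is zero.

Let $U$ be the direct sum of the spaces $\ker R_l$ over the class of $i$. For $v=(v_l)\in U$, put $\hat Bv=\sum B_lv_l$ and $\hat C^Tv=\sum C_l^Tv_l$. The closed sequences $v,v',-v,-v'$ show that $\hat C\hat B$ is symmetric. A sequence with sum $v$ therefore costs $2v^T\hat Cx+v^T\hat C\hat Bv$. Since $x$ is arbitrary, $\hat Bv=0$ implies $\hat C^Tv=0$.

Thus $\hat Bv\mapsto\hat C^Tv$ is well defined on $S=\operatorname{Im}\hat B$ and extends to a symmetric matrix $P^0$. Put

$$\mathcal P_i=\{P=P^T:(P-P^0)S=0\}.$$

This affine space depends only on the class of $i$. For every $P\in\mathcal P_i$, a jump from $x$ to $x'\in x+S$ costs $x'^TPx'-x^TPx$.

*Step 2: relaxed motions.* A *relaxed motion* on $[0,T]$ consists of a continuous $u$, a $C^1$ path $x$ with $\dot x-A_ix-B_iu\in S$, an initial state $\xi\in x(0)+S$, and a final state $\xi'\in x(T)+S$.

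Replace the term $\dot x-A_ix-B_iu$ by jumps equal to its integrals over a fine mesh, and add the two end jumps. This approximates the relaxed motion by motions with finitely many impulses. By (10) and Step 1, the energies converge to a limit $E$ which satisfies

$$2E=\xi'^TP(0)\xi'-\xi^TP(T)\xi-\int_0^T\big(z^TM_i(P)z-x^TP'x\big)dt \tag{12}$$

for every $C^1$ function $P$ with values in $\mathcal P_i$. With end states $\xi,\xi'$, inequality (9) persists for $T\le b_i$, and (11) persists for $T\in[a_i,b_i]$ and each edge $(i,j)$.

For $P\in\mathcal P_i$, the matrix $PB_i-C_i^T$ vanishes on $\ker R_i$. Hence

$$\max_u z^TM_i(P)z=x^TF_i(P)x,$$

and the maximum is attained at $u=\Lambda x$, where $\Lambda=R_i^\dagger(B_i^TP-C_i)$.

Jump from $0$ to $e\in S$, apply the constant input $\Lambda e$ for a time $h$, and jump by $-e$. The final state is $O(h)$. By (12) with constant $P$, we get $2E=-he^TF_i(P)e+O(h^2)$. Now (9) gives

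$$e^TF_i(P)e\le-2\varepsilon|e|^2,\qquad e\in S .$$

Consequently the form $F_i(P)+\varepsilon I$ has a unique maximizer $Nx$ on each coset $x+S$. Here $N=N(P)$ is a projection with kernel $S$, depending smoothly on $P\in\mathcal P_i$. Put

$$F_i^\sharp(P)=N^T(F_i(P)+\varepsilon I)N .$$

Then $F_i^\sharp(P)S=0$ and $F_i^\sharp(P)\succeq F_i(P)+\varepsilon I$.

*Step 3: a bounded Riccati flow.* Let $(i,j)$ be an edge, and let $Q$ be symmetric with $0\le x^TQx\le V_j(x)$ for all $x$. Define

$$x^T\pi_i(Q)x=x^TP^0x+\sup_{e\in S}(x+e)^T(Q-P^0)(x+e).$$

The supremum is finite by (11), applied to an unforced residence ending at $x$ and followed by a jump. It is therefore attained, and it is a quadratic form in $x$ invariant under translations by $S$. So $\pi_i(Q)\in\mathcal P_i$ and $\pi_i(Q)\succeq Q$, with equality if $Q\in\mathcal P_i$.

Solve, in $\mathcal P_i$,

$$P'=F_i^\sharp(P),\qquad P(0)=\pi_i(Q). \tag{13}$$

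Since $P'\succeq A_i^TP+PA_i$, the solution is positive semidefinite. Suppose it exists on $[0,T]$, where $T\le b_i$. Given $\xi$, set

$$\dot\zeta=(A_i+B_i\Lambda)N\zeta,\qquad\zeta(0)=\xi,\qquad x=N\zeta,\qquad u=\Lambda x,$$

with $\Lambda$ and $N$ evaluated at $P(T-t)$. Since $x-\zeta\in S$, this defines a relaxed motion. Choose $\xi'\in x(T)+S$ to attain the supremum in the definition of $\pi_i(Q)$. Then $\xi'^TP(0)\xi'=\xi'^TQ\xi'$, and (12) becomes

$$\xi^TP(T)\xi=\xi'^TQ\xi'+\varepsilon\int_0^T|x|^2-2E .$$

If $T\ge a_i$, this is at most $V_i(\xi)$ by (11). If $T<a_i$, prepending an unforced motion bounds it by $V_i(e^{-A_i(a_i-T)}\xi)$. Hence (13) has a solution on $[0,b_i]$, bounded uniformly in $Q$. For $r\in[a_i,b_i]$, the matrix $P(r)$ belongs to the compact set

$$\mathcal K_i=\{P\in\mathcal P_i:\ 0\le x^TPx\le V_i(x)\text{ for all }x\}.$$

Taking $Q=0$ shows that $\mathcal K_i$ is nonempty.

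*Step 4: finitely many matrices.* Choose a finite $\delta$-net $\mathcal Q_i$ in each $\mathcal K_i$. Enlarge the nets until $\pi_i(\mathcal Q_j)\subset\mathcal Q_i$ for every edge $(i,j)$ with $a_i=0$.

This adds only finitely many matrices. Indeed, each new matrix is the image of an original net point under a composition of maps $\pi_i$ along a walk whose vertices have $a_i=0$. Such a walk never returns to a class it has left. Moreover, $\pi_i$ is idempotent and depends only on the class of $i$.

Choose meshes on the intervals $[0,b_i]$ which contain $a_i$ and have steps between $h_0>0$ and $h$. For an edge $(i,j)$ and $Q\in\mathcal Q_j$, take the values of the solution of (13) at the nodes. At positive nodes $r\ge a_i$, replace the value by a nearest point of $\mathcal Q_i$. Let $\tilde P$ be the piecewise affine interpolant. It takes values in $\mathcal P_i$ and satisfies (3).

The solutions of (13) have uniformly bounded first and second derivatives. Therefore

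$$\|\tilde P-P\|\le Kh+\delta,\qquad\|\tilde P'-P'\|\le Kh+2\delta/h_0 .$$

Choose the meshes first and $\delta$ afterwards. We obtain $F_i(\tilde P)\preceq\tilde P'-\frac\varepsilon2I$, which gives (4) with $\eta=\varepsilon/2$. □

The last part of the main theorem concerns marked residences. Suppose some vertices are *marked*, every cycle contains a marked vertex, and each marked pair $(A_i,B_i)$ is controllable. Let $\Sigma_\tau$ be the class obtained by giving each marked vertex a loop and the bounds $[\tau,2\tau]$. An *excursion from $i$ to $j$* is a walk between marked vertices whose interior vertices, if any, are unmarked, together with durations in $[a_l,b_l]$ for the interior vertices. Zero durations are allowed here.

Call $i$ *strongly positive real* if $A_i$ is Hurwitz and $G_i(s)=C_i(sI-A_i)^{-1}B_i+D_i$ satisfies $G_i+G_i^*\succ0$ on the imaginary axis and at infinity. We use the following classical facts, [20]. If such a parameterization is controllable, then $F_i(P)=0$ has a stabilizing solution $P_i^-$ and an antistabilizing solution $P_i^+$. They satisfy $0\preceq P_i^-\prec P_i^+$ and depend continuously on $D_i$. Without switching, $\xi^TP_i^-\xi$ is the supremum of $-2E(t)$ over motions starting at $\xi$. Likewise, $\xi^TP_i^+\xi$ is the infimum of $2E(t)$ over motions from $0$ to $\xi$.

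**Theorem 3**. Consider (1) with the laws of Section 2. In (i) and (iii), assume that some $B_i\neq0$ and that $\ker B_i\cap\ker R_i=\{0\}$ for every $i$.

**(i)** The following are equivalent:

- (a) The system is asymptotically hyperstable.
- (b) All $R_i\succ0$, and every Popov motion with bounded input has $x(t)\to0$.
- (c) Inequality (5) holds, and (7) holds for some $c>0$ and all tests.
- (d) All $R_i\succ0$, and a certificate exists.
- (e) There is $K$ such that (2) implies $\|x\|_\infty^2+\|x\|_2^2+\|u\|_2^2\le K(|x(0)|^2+\gamma)$.

These properties persist under small perturbations of the matrices.

**(ii)** Let the $D_i$ be arbitrary, possibly zero, and let at least one pair $(A_i,B_i)$ be controllable. The following are equivalent:

- (a′) Every Popov motion has $x\in L^2$.
- (b′) Inequality (5) holds, and $q_\sigma(u)\ge c\|x\|_2^2$ for some $c>0$ and all tests.
- (c′) A certificate exists.
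- (d′) There is $K$ such that (2) implies $\|x\|_\infty^2+\|x\|_2^2\le K(|x(0)|^2+\gamma)$.

They imply that $x(t)\to0$ for every Popov motion with bounded input.

**(iii)** In the marked setting, the system is asymptotically hyperstable on $\Sigma_\tau$ for some $\tau>0$ if and only if:

1) all $R_i\succ0$, and every marked parameterization is strongly positive real;

2) for every excursion from $i$ to $j$, the solution of $-\dot P=F_{\sigma(t)}(P)$ with terminal value $P_j^-$ exists across the excursion, and its initial value is $\prec P_i^+$.

For an excursion of zero duration, condition 2) reads $P_j^-\prec P_i^+$.

**Proof**: **(i)** Assume (a). Theorem 1 gives (5) and $q\ge0$, so short pulses give $R_i\succeq0$. Suppose $R_iv=0$ with $v\ne0$. Then $B_iv\ne0$. Consider the test in vertex $i$ with input $v/h$ on $[0,h)$ and $-v/h$ on $[h,2h)$. As $h\to0$,

$$q=O(h),\qquad\mu=O(1),\qquad x(h)\to B_iv .$$

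Taking a summable sequence of values of $h$, Lemma 2 contradicts (a). Thus (b) holds.

Theorem 1 shows that (b) implies (c). Under (c), short pulses give $R_i\succeq2cI$. Splitting an arbitrary motion into its free and forced parts gives

$$E(t)\ge\frac c2\int_0^t|u|^2-K|x(0)|^2,\qquad\int_0^t|x|^2\le K\Big(|x(0)|^2+\int_0^t|u|^2\Big).$$

Hence (9) holds, and Theorem 2 gives (d). Theorem 2 also shows that (d) implies (e). Under (e), both $x$ and $\dot x$ belong to $L^2$, which gives (a).

Finally, under (d) the finitely many matrices $M_i(P)-\operatorname{diag}(P',0)$ in (4) are negative definite. They remain so after a small perturbation.

**(ii)** If $u$ is bounded and $x\in L^2$, then $x$ is uniformly continuous and tends to zero. This proves the last assertion. It also shows that, under (a′), Theorem 1 gives (5) and $q\ge0$.

If (b′) failed, there would be tests with $\|x_k\|_2=1$ and $q_k\le2^{-k}$. Choose integers $\nu_k\ge\max(1,\mu_k)$. Replace the $k$-th test by $\nu_k$ copies of itself, each scaled by $\nu_k^{-1/2}$. The new tests have peak energies at most 1 and summable energies, while their squared $L^2$ state norms have infinite sum. Lemma 2 contradicts (a′).

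Assume (b′). For each $j$, fix a word from a controllable vertex to $j$. Along this word, any state $\xi$ can be reached from zero by an input depending linearly on $\xi$, hence with energy at most $K|\xi|^2$. Prepend this to a motion starting at $(j,\xi)$, and cut off the input of that motion at time $t$. Applying (b′) to the resulting test gives (9). Theorem 2 then gives (c′), and it also shows that (c′) implies (d′). Clearly (d′) implies (a′).

**(iii)** Suppose the system is asymptotically hyperstable on $\Sigma_\tau$. Part (i) gives $R_i\succ0$, (5) and (7). Applying (5) and (7) to the constant laws at marked vertices gives 1).

Take an excursion with positive durations. Precede it by a long residence in $i$ which steers $0$ to $\xi$, and follow it by an infinite residence in $j$. Since $A_i$ is Hurwitz, the steering input satisfies $|\xi|\le K\|u\|_2$. Apply (7), and take infima over the inputs before and after the excursion. For some $\delta>0$, every motion from $\xi$ to $\xi'$ across the excursion then satisfies

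$$\xi'^TP_j^-\xi'-2E\le\xi^T(P_i^+-\delta I)\xi. \tag{14}$$

The number $\delta$ is independent of the durations, so (14) extends to zero durations by continuity.

Wherever the backward Riccati solution exists, completion of squares shows that $x^TP(t)x$ is the supremum of the left side of (14) over motions starting from $x$ at time $t$. This supremum is nonnegative. Prepending an unforced motion and using (14) bounds it by $K|x|^2$. Hence the solution exists across the whole excursion, and (14) gives 2).

Conversely, assume 1) and 2). Excursions have bounded duration and the marked matrices are Hurwitz. So (5) holds on $\Sigma_\tau$, with the same constants, for all large $\tau$.

The excursions form finitely many compact families. By continuous dependence, 1) and 2) remain true when every $D_l$ is replaced by $D_l-cI$, for some $c>0$. For this modified system, use the matrix $P_i^+$ before an excursion, the Riccati solution during it, and $P_j^-$ after it. The resulting quadratic form is nonnegative, its only jump is downwards, and its derivative along motions is at most $2u^Ty-2c|u|^2$.

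An interval of length $L<\tau$ meets at most one excursion. If the law starts at an unmarked vertex, its initial piece can be completed to an excursion by strong connectivity. Thus $q_\sigma(u)\ge c\|u\|_2^2$ for inputs supported in such an interval. Choose $L$ with $\kappa/L^2<c$, and then a large $\tau>L$. Lemma 3 gives condition (c) of part (i). □

**Corollary** (*maximum allowable residence time*). In Theorem 3(iii), suppose 1) holds. Consider excursions $i\to l\to j$ with one interior vertex and $a_l=0$. For these excursions, 2) holds if and only if $P_j^-\prec P_i^+$ and $b_l<T^*$. Here $T^*$ is the first positive zero, or infinity if there is none, of

$$\det\left[\begin{pmatrix}P_i^+&-I\end{pmatrix}e^{TH_l}\begin{pmatrix}I\\P_j^-\end{pmatrix}\right],\qquad H_l=\begin{pmatrix}-\hat A_l&-B_lR_l^{-1}B_l^T\\C_l^TR_l^{-1}C_l&\hat A_l^T\end{pmatrix},$$

where $\hat A_l=A_l-B_lR_l^{-1}C_l$.

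**Proof**: Let $X,Y$ be the upper and lower blocks of $e^{TH_l}\binom{I}{P_j^-}$. While the solution of $P'=F_l(P)$, $P(0)=P_j^-$, exists, $X$ is invertible and $P=YX^{-1}$. The determinant then equals $\det(P_i^+-P)\det X$. Since $P\succeq0$, the solution cannot blow up before $P_i^+-P$ becomes singular. □

**Example 1**. Let two scalar parameterizations $(A,B,C,D)$ be $(-1,1,3,1)$ and $(-1,\beta,3/\beta,1)$, where $\beta>0$. They have the same state matrix and the same transfer function $(s+4)/(s+1)$. Their pairs $(P^-,P^+)$ are $(1,9)$ and $(\beta^{-2},9\beta^{-2})$.

If $1/3<\beta<3$, any constant in both open intervals is a certificate for arbitrary switching. For all other $\beta$, Theorem 3(iii) shows that asymptotic hyperstability fails for every minimum residence time. The hypotheses of [1, Theorem 3(i),(iii)] do not depend on $\beta$, so they are not sufficient for the feedback class (2). At $\beta=3$, the choice $P=1$ gives $x(t)^2\le x(0)^2+2\gamma$. All Popov motions are then bounded, although some do not tend to zero.

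**Example 2**. Let the marked parameterization $(-1,1,3,1)$ alternate with the unstable one $(1,1,3,1)$, whose residence times lie in $(0,b]$. Here $F_2(P)=((P-1)^2+8)/2$. A sufficiently long marked residence gives asymptotic hyperstability if and only if

$$b<\int_1^9\frac{2\,dP}{(P-1)^2+8}=\frac{\arctan(2\sqrt2)}{\sqrt2}\approx0.870 .$$

**Example 3**. Some pairs of matrices satisfy (5) under arbitrary switching and have no common quadratic Lyapunov function, [21]. Take any nonzero $B_i$, any $C_i$, and $D_i=dI$ with $d$ large. By (6), inequality (7) holds, so the system is asymptotically hyperstable. A common quadratic Lyapunov function is therefore not necessary, and the sets $\mathcal Q_i$ cannot always be singletons.

**Remark**. No bound on the size of a certificate is claimed. For singular $R_i$, Theorem 3(ii) characterizes square integrability, but gives only a sufficient condition for convergence under bounded inputs.
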